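# A Short Proof of the Representation Theorem for Permutation Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of writing a function invariant under a subgroup $H$ of $S_n$ as a linear transformation followed by a function invariant under a fixed group $G$. Karjol, Kashyap and Prathosh (2023) state such a representation for symmetric, cyclic and dihedral subgroups, and then as a general theorem. We derive all of these from one explicit formula for the outer function. The proof needs no Deep Sets theorem, continuity of polynomial roots, quotient topology or extension theorem, and it gives an outer function that is continuous on the whole space whenever the target is continuous. The general theorem is false as printed, because it allows the zero matrix. We prove it with the missing hypothesis, injectivity, and show that the resulting conditions are also necessary.

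## 1 INTRODUCTION

### 1.1 Background

Building a symmetry into a neural network reduces what the network must learn from data. Convolutional networks do this for translations, and Deep Sets (Zaheer et al., 2017) do it for permutations. In both cases the group is chosen before training.

### 1.2 Invariance under an Unknown Subgroup

Karjol et al. (2023) address an unknown subgroup $H\le S_n$ by placing a trainable matrix in front of a $G$-invariant network. Their justification is a representation theorem: for a suitable matrix $M$, every $H$-invariant function $\psi$ equals $\phi\circ M$ with $\phi$ invariant under $G$. They state it for subgroups of type $S_k$ (their Theorem 4.3), for cyclic and dihedral subgroups (Theorem 4.4), and in general (Theorem 4.5).

Their proof for $S_k$ passes through a conjugacy lemma and the homeomorphism underlying the Deep Sets theorem. Their other two proofs match the actions of $H$ and $G$, without constructing $\phi$.

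### 1.3 Contributions

- We write $\phi$ as a single integral, from which its invariance, its continuity and the identity $\psi=\phi\circ M$ can be read off.
- We deduce each of the three theorems in a few lines. Our Theorems 4.3–4.5 carry the same numbers as theirs.
- We correct the general theorem, and prove its conclusion for every triple $(H,G,M)$ for which that conclusion is true.
- We show, by sorting alone, that one $n\times n$ matrix and a fully $S_n$-invariant function suffice for subgroups of type $S_k$.

## 2 PRIOR WORK

### 2.1 Permutation Invariant Networks

Zaheer et al. (2017, Theorem 7) represent continuous symmetric functions on $[0,1]^n$ through power sums; see also Wagstaff et al. (2019). They show that the power sums are injective on sorted vectors, and then that the inverse is continuous. We keep the first step, which is Newton's identities, and do not need the second. Sorting is another standard route to invariance (Sannai et al., 2021).

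### 2.2 Automatic Symmetry Discovery

The closest work after Karjol et al. (2023) is Karjol et al. (2024, Theorems 1 and 2), which uses a matrix-valued embedding. It defines the outer function by matching orbits and treats regularity separately, by inverting the embedding on its image. The first paragraph of our proof of Theorem 4.1 is this orbit matching.

### 2.3 Factorization and Extension of Continuous Functions

Dym and Gortler (2022, Proposition 1.3) show that on a compact set, a continuous invariant function factors continuously through any continuous orbit-separating invariant map. The usual proof of such statements, as in Balan et al. (2024, Section 2), descends to the quotient space, inverts the induced map and applies Tietze's extension theorem. To get a $G$-invariant outer function, one then averages over $G$. Theorem 4.1 is a statement of this known kind, and our contribution is to replace those four steps by one formula.

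The ingredients of the formula are classical. They are the Urysohn function $d(y,A)/(d(y,A)+d(y,B))$ and the recovery of a function from its level sets. Mandelkern (1993) proves Tietze's theorem through level sets, and explicit extension formulas go back to Tietze, Hausdorff, Riesz and Bohr (see Gutev, 2020). We claim no priority for ours as an extension formula.

## 3 PRELIMINARIES

Throughout, $X=[0,1]^n$.

1. **Group action.** A permutation $g$ acts on vectors by $(g\cdot y)_j=y_{g^{-1}(j)}$. This action preserves Euclidean distance.
2. **Invariant function.** A real function $f$ is $G$-invariant if $f(g\cdot y)=f(y)$ for all $g\in G$ and all $y$.
3. **Distance to a set.** For a nonempty compact set $A$, the Euclidean distance $d(y,A)$ is continuous in $y$ and vanishes exactly on $A$.

Table 1 lists the remaining notation.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $J=\{i_0,\dots,i_{k-1}\}$ | Any $k$ of the $n$ coordinates, with subscripts read modulo $k$ |
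| $S_k$ | All permutations of $J$, fixing the other coordinates |
| $\mathbb Z_k$ | The elements $i_r\mapsto i_{r+c}$ of $S_k$ |
| $D_{2k}$ | The elements $i_r\mapsto i_{\pm r+c}$ of $S_k$ |
| $L$ | The diagonal matrix with $1$ on $J$ and $0$ elsewhere |
| $\gamma(t)$ | The vector $(1,t,\dots,t^n)$ |

## 4 PROPOSED WORK

### 4.1 Problem statement

Given $H\le S_n$, we seek a matrix through which every $H$-invariant $\psi:X\to\mathbb R$ factors, with a $G$-invariant outer function. In Theorems 4.3 and 4.4 the matrix has a block that bypasses the action of $G$, so an unconstrained choice would make bare existence trivial. We therefore use the specific matrices of Karjol et al. (2023), and prove that they represent exactly the $H$-invariant functions.

All the analysis is in the following result.

**Theorem 4.1 (Outer function).** *Let $G\le S_N$, let $E:X\to\mathbb R^N$ be continuous, and let $\psi:X\to\mathbb R$ satisfy*

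$$g\cdot E(x)=E(x')\ \Longrightarrow\ \psi(x)=\psi(x')\qquad(g\in G,\ x,x'\in X).\tag{1}$$

*Then $\psi=\phi\circ E$ for a $G$-invariant $\phi:\mathbb R^N\to\mathbb R$, which can be taken continuous if $\psi$ is.*

*Proof.* Give the point $g\cdot E(x)$ the label $\psi(x)$. By (1), no point receives two different labels. If continuity is not required, let $\phi$ be the label, and $0$ at unlabelled points.

Now let $\psi$ be continuous. The constant case is trivial, so rescale to $\min\psi=0$ and $\max\psi=1$. For $t\in[0,1]$, let

$$A_t=G\cdot E(\{\psi\le t\}),\qquad B_t=G\cdot E(\{\psi\ge t\})$$

be the sets of points with label at most $t$ and at least $t$. They are nonempty and compact. Define

$$\boxed{\ \phi(y)=\int_0^1\frac{d(y,A_t)}{d(y,A_t)+d(y,B_t)}\,dt.\ }\tag{2}$$

For fixed $y$, the denominator vanishes only when $t$ is the label of $y$, hence for at most one $t$. Elsewhere the integrand lies in $[0,1]$ and is nonincreasing in $t$, so the integral exists.

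*Invariance.* Each $g\in G$ is an isometry preserving $A_t$ and $B_t$.

*Continuity.* If $y_m\to y$, the integrands converge for all but at most one $t$, so $\phi(y_m)\to\phi(y)$ by bounded convergence.

*Value.* At $y=E(x)$, the integrand is $1$ for $t<\psi(x)$ and $0$ for $t>\psi(x)$. Hence $\phi(E(x))=\psi(x)$. ∎

For symmetric subgroups we also need Newton's identities, in the following form.

**Lemma 4.2 (Power sums).** *If $k\le n$ and $a,b\in[0,1]^k$ satisfy $\sum_i\gamma(a_i)=\sum_i\gamma(b_i)$, then $b$ is a rearrangement of $a$.*

*Proof.* For $|z|<1$,

$$\prod_{i=1}^k(1-a_iz)=\exp\Big(-\sum_{j\ge1}\frac{z^j}{j}\sum_{i=1}^k a_i^j\Big).$$

The coefficients of $1,z,\dots,z^k$ on the right depend only on the first $k$ power sums. So $a$ and $b$ give the same polynomial on the left. Reversing its coefficients gives $\prod_i(z-a_i)=\prod_i(z-b_i)$. ∎

We can now prove the first representation.

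**Theorem 4.3 (Subgroups of type $S_k$).** *Let $k\le n$ and $M=L$, with rows $m_i^T$. A function $\psi:X\to\mathbb R$ is $S_k$-invariant if and only if*

$$\psi(x)=\rho\Big((I-M)x,\ \sum_{i=1}^n\gamma(m_i^Tx)\Big)\tag{3}$$

*for some $\rho:\mathbb R^{2n+1}\to\mathbb R$, which can be taken continuous if $\psi$ is. In that case $\psi=\phi\circ\hat M$, where $\hat M=\begin{bmatrix}I-M\\ M\end{bmatrix}$ and $\phi(v,u)=\rho\big(v,\sum_i\gamma(u_i)\big)$ is $S_n$-invariant in $u$.*

*Proof.* The argument of $\rho$ in (3) is

$$E(x)=\Big((I-L)x,\ (n-k)\gamma(0)+\sum_{i\in J}\gamma(x_i)\Big).$$

It is unchanged by $S_k$, which proves the "if" part. Conversely, suppose $E(x)=E(x')$. Then $x$ and $x'$ agree off $J$, and by Lemma 4.2 they agree on $J$ up to order. So (1) holds for every $S_k$-invariant $\psi$, with $G$ trivial. Theorem 4.1 gives $\rho$. ∎

For cyclic and dihedral subgroups, number the first $n$ coordinates of $\mathbb R^{2n}$ by the residues modulo $n$. Let $\mathbb Z_n$ and $D_{2n}$ act on them by $j\mapsto j+c$ and $j\mapsto\pm j+c$, fixing the last $n$ coordinates.

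**Theorem 4.4 (Cyclic and dihedral subgroups).** *Let $k\mid n$, and let $(H,G)$ be $(\mathbb Z_k,\mathbb Z_n)$ or $(D_{2k},D_{2n})$. Put $(Mx)_j=x_{i_{j\bmod k}}$ and $\hat M=\begin{bmatrix}M\\ I-L\end{bmatrix}$. A function $\psi:X\to\mathbb R$ is $H$-invariant if and only if $\psi=\phi\circ\hat M$ for a $G$-invariant $\phi$, which can be taken continuous if $\psi$ is.*

*Proof.* Since $k\mid n$, each $g:j\mapsto\pm j+c$ in $G$ reduces modulo $k$ to an element $h:i_r\mapsto i_{\pm r+c}$ of $H$, and

$$g\cdot\hat Mx=\hat M(h\cdot x).$$

Every $h\in H$ arises this way, which proves the "if" part. Conversely, $\hat Mx$ lists every coordinate of $x$, so $g\cdot\hat Mx=\hat Mx'$ forces $x'=h\cdot x$. Thus (1) holds for every $H$-invariant $\psi$, with $E=\hat M$. Apply Theorem 4.1. ∎

We turn to the general theorem. Let $H\le S_n$, $G\le S_N$ and $M\in\mathbb R^{N\times n}$. The conditions of Karjol et al. (2023) are the following.

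- **(C1)** Each $h\in H$ has a $g\in G$ with $M(h\cdot x)=g\cdot Mx$ for all $x\in X$.
- **(C2)** Whenever $g\in G$ and $x\in X$ satisfy $g\cdot Mx\in MX$, some $h\in H$ has $M(h\cdot x)=g\cdot Mx$.

The printed form of (C2) is ambiguous in its quantifier on $x$; Section 5.3 treats the other readings. The printed theorem asserts that these two conditions make every $H$-invariant function representable. But $M=0$ satisfies both and represents only constants. The exact statement is as follows, where $\psi$ is called *representable* if $\psi=\phi\circ M$ for some $G$-invariant $\phi:\mathbb R^N\to\mathbb R$.

**Theorem 4.5 (General subgroups).**

1. *Assume (C2). An $H$-invariant $\psi$ is representable if and only if $Mx=Mx'$ implies $\psi(x)=\psi(x')$. Then $\phi$ can be taken continuous if $\psi$ is.*
2. *Every $H$-invariant function is representable if and only if $M$ is injective and (C2) holds.*
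3. *Assume (C1). Every representable function is $H$-invariant.*

*Proof.* *Part 1.* Necessity is clear. For sufficiency, let $g\cdot Mx=Mx'$. By (C2), $Mx'=M(h\cdot x)$ for some $h\in H$, so $\psi(x')=\psi(h\cdot x)=\psi(x)$. This is (1) with $E=M$, and Theorem 4.1 applies.

*Part 2.* Sufficiency follows from Part 1. For necessity, let $g\cdot Mx=Mx'$ and represent the $H$-invariant function $\psi=d(\,\cdot\,,H\cdot x)$. Then $\psi(x')=\psi(x)=0$, so $x'\in H\cdot x$, which gives (C2). Now take $g=1$ and $x=(\frac12,\dots,\frac12)$, whose orbit is $\{x\}$. Every sufficiently small $v\in\ker M$ has $x+v\in X$, hence $x+v=x$. So $M$ is injective.

*Part 3.* We have $\phi(M(h\cdot x))=\phi(g\cdot Mx)=\phi(Mx)$. ∎

## 5 DISCUSSION

Formula (2) averages, over all thresholds $t$, a soft test of whether $y$ lies nearer to the labels above $t$ or to those below. It uses only images of sets under $E$, so $E$ is never inverted. It is defined and invariant on all of $\mathbb R^N$, so nothing has to be extended or symmetrized. The only analytic inputs are basic facts about compact sets and the bounded convergence theorem.

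### 5.1 Conjugate Groups

No reduction by conjugacy was needed, since $J$ was arbitrary. The conjugacy result of Karjol et al. (2023, Lemma 4.2) is instead a consequence. If $G=gHg^{-1}$ and $M$ is the permutation matrix of $g$, then $M(h\cdot x)=(ghg^{-1})\cdot Mx$, so Theorem 4.5 applies. The pooled form of that lemma follows from the proof of Theorem 4.3 with $E(x)=\big(\sum_{i\in J}\gamma(x_i),(x_i)_{i\notin J}\big)$. The case $k=n$ is the Deep Sets theorem.

### 5.2 $S_k$ Subgroups with a Square Matrix

If power sums are not required, both the bypass block $I-M$ and Theorem 4.1 can be dropped. Relabel so that $J=\{1,\dots,k\}$, and define the invertible $n\times n$ matrix $T$ by

$$(Tx)_i=x_i\quad(i\le k),\qquad (Tx)_i=x_1+\dots+x_i\quad(i>k).$$

**Proposition 5.1.** *A function $\psi:X\to\mathbb R$ is $S_k$-invariant if and only if $\psi=\phi\circ T$ for an $S_n$-invariant $\phi:\mathbb R^n\to\mathbb R$, which can be taken continuous if $\psi$ is.*

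*Proof.* $T$ commutes with $S_k$, which proves the "if" part. For $x\in X$, the last $n-k$ entries of $Tx$ are nondecreasing and no smaller than any of the first $k$. So sorting in nondecreasing order gives $\operatorname{sort}(Tx)=T(h\cdot x)$ for some $h\in S_k$. Take

$$\phi=\psi\circ\operatorname{clip}\circ T^{-1}\circ\operatorname{sort},$$

where $\operatorname{clip}$ truncates each coordinate to $[0,1]$. Then $\phi$ is $S_n$-invariant and $\phi(Tx)=\psi(h\cdot x)=\psi(x)$. Both $\operatorname{sort}$ and $\operatorname{clip}$ are continuous. ∎

The matrix $T$ is a linear analogue of the positional encodings that Yun et al. (2020) use to put inputs in a known order. It relies on the coordinates being nonnegative.

### 5.3 Generalization

Injectivity costs nothing in the applications of Karjol et al. (2023), since both matrices $\hat M$ above are injective.

Their second condition can be read in other ways. Requiring one $h$ to serve all $x$, or taking the range to be $M\mathbb R^n$, only strengthens (C2), so Theorem 4.5 covers those readings.

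One could instead impose the condition only on those $g$ that keep the entire range inside itself. The conclusion then fails even for injective $M$. Let $H$ be trivial, let $G=\mathbb Z_3$ act on $\mathbb R^3$, and let $M(x_1,x_2)=(x_1,x_2,0)$. Only the identity preserves the range, so both conditions hold. Yet $M(1,0)$ and $M(0,1)$ lie in one $G$-orbit, so $\psi(x)=x_1$ is not representable.

Whichever reading is intended, Part 2 of Theorem 4.5 identifies exactly when the conclusion holds.

### 5.4 Limitations

These results concern representation, and do not show that training finds the matrix or the subgroup. Formula (2) is not meant as an efficient algorithm, and we claim no regularity beyond continuity.

## 6 CONCLUSION

We proved the representation theorems for symmetric, cyclic, dihedral and general permutation subgroups from one integral formula. In each case, what remains is to check that inputs identified by the model have the same value of $\psi$. In the general case, this holds for all $H$-invariant functions exactly when $M$ is injective and (C2) is satisfied.
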